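\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the Deterioration of the Optimally Tuned Lasso:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso uses a single regularization parameter both to discard predictors and to shrink the coefficients that it keeps. Flynn, Hurvich and Simonoff showed that, under an orthonormal design, superfluous predictors therefore raise its smallest attainable loss with positive probability. With one true predictor among $p$, they found this probability to be $\Phi(|\beta_1|/\sigma)-1/(2p)$ and the expected loss ratio to be infinite. We derive all three results from one monotonicity comparison and the symmetry of the noise, without differentiating the loss, solving for the optimal parameter or evaluating an integral. The same argument shows that, for any fixed number of true predictors, the probability approaches one as the signals strengthen and $p$ grows.
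\end{abstract}

\noindent\textbf{Keywords:} Lasso, optimal tuning, orthonormal design, soft thresholding.

\section{Introduction}\label{S:intro}

Given a response $y\in\mathbb R^n$ and a deterministic $n\times p$ design matrix $X$, the Lasso \citep{tibshirani96} is the vector $\hat\beta_\lambda$ that minimizes
\begin{equation}\label{e:lasso}
\frac12\|y-Xb\|^2+\lambda\sum_{j=1}^p|b_j|
\end{equation}
over $b\in\mathbb R^p$, where $\lambda\ge0$. If $y$ has mean $X\beta$, the quality of the resulting predictions is measured by the loss
\[
L_p(\lambda)=\frac1n\|X(\beta-\hat\beta_\lambda)\|^2 .
\]

When only $p_0$ coefficients are non-zero, oracle inequalities bound this loss, with high probability and for a suitable $\lambda$, by a multiple of $\sigma^2p_0\log(p)/n$, where $\sigma^2$ is the noise variance (e.g., \citealp{bickel09}). An upper bound cannot tell us whether superfluous predictors actually do harm. \citet{flynn17}, hereafter FHS, addressed that question by comparing the smallest loss attainable with all $p$ predictors to the smallest loss attainable with the $p_0$ true ones. They speak of \emph{deterioration} when the former is strictly larger. For orthonormal designs they proved that deterioration has positive probability, and for $p_0=1$ they computed this probability and showed that the ratio of the two losses has infinite mean.

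In related work, \citet{leng06} showed that under an orthogonal design the Lasso tuned for prediction selects the true model with probability bounded away from one. As we recall it, their two-predictor example already compares the error in the true coefficient with the size of the superfluous one and obtains the probability $1/4$, which is the term $1/(2p)$ below at $p=2$. More recently, \citet{liu26} gave conditions under which refitting improves on the predictions of the Lasso. Neither result is used here.

The only proofs of the FHS theorems that we know of are their own, and these proceed by minimizing the loss explicitly. The loss is piecewise quadratic and need not be convex in $\lambda$, so they sort the least squares coefficients, differentiate on each piece and compare the local minima. Their exact formula rests on four lemmas and an integral, while positivity for general $p_0$ takes a further lemma and a separate minimization. This note shows that the minimization can be avoided. It is enough to compare each $\lambda$ with one explicit value: the least amount of shrinkage at which no true coefficient is overestimated in magnitude.

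Section~\ref{S:theory} states the three theorems, numbered as in the arXiv version of FHS, together with the one lemma on which they rest. Section~\ref{S:disc} comments on the scope of the argument. Appendix~\ref{S:tech} contains the complete proofs.

\section{Theoretical Results}\label{S:theory}

We work in the setting of FHS. Let
\[
y=X\beta+\varepsilon,\qquad X^TX=I,\qquad \varepsilon\sim N(0,\sigma^2I),
\]
where $\sigma>0$, $1\le p_0<p\le n$, and $\beta_j\ne0$ exactly when $j\le p_0$. Negating a column of $X$ together with its coefficient changes neither $y$ nor any loss, so we take $\beta_1,\ldots,\beta_{p_0}>0$.

Put $z=X^Ty$. The errors $e_j=z_j-\beta_j$, $1\le j\le p$, are independent $N(0,\sigma^2)$ variables. Up to a constant, (\ref{e:lasso}) equals $\sum_j\{(z_j-b_j)^2/2+\lambda|b_j|\}$, which gives the usual soft-thresholding formula
\[
\hat\beta_{\lambda j}=\sgn(z_j)(|z_j|-\lambda)_+ .
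\]
The Lasso fitted to the first $p_0$ columns alone is given by the same formula for $j\le p_0$. The two losses therefore satisfy
\begin{equation}\label{e:loss}
nL_{p_0}(\lambda)=\sum_{j\le p_0}(\beta_j-\hat\beta_{\lambda j})^2,
\qquad
nL_p(\lambda)=nL_{p_0}(\lambda)+\sum_{j>p_0}(|z_j|-\lambda)_+^2 .
\end{equation}
The last sum is positive exactly when $\lambda$ is less than
\[
M=\max_{j>p_0}|z_j|=\max_{j>p_0}|e_j| .
\]
We discard the null event $M=0$ throughout.

Both losses are continuous in $\lambda$ and constant for large $\lambda$, so they attain their minima $L_{p_0}^*$ and $L_p^*$ on $[0,\infty)$. The optimal loss ratio is
\[
R=\frac{L_p^*}{L_{p_0}^*},
\]
where $0/0=1$ and $c/0=\infty$ for $c>0$, as is implicit in FHS. Thus $R>1$ is the event $L_p^*>L_{p_0}^*$ of deterioration.

The first theorem says that this event has positive probability. Our proof adds an explicit bound that does not depend on $\beta$ or $\sigma$.

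\begin{theorem}\label{T:positive}
Whenever $1\le p_0<p\le n$,
\[
\Pr(R>1)\ \ge\ 2^{-p_0}\Big(1-\frac{p_0}{p}\Big)\ >\ 0 .
\]
\end{theorem}

This theorem and the two that follow come from a deterministic criterion.

\begin{lemma}\label{l:window}
Deterioration occurs if
\begin{equation}\label{e:window}
0<z_j<\beta_j+M\qquad\text{for every } j\le p_0 .
\end{equation}
When $p_0=1$, it occurs only if (\ref{e:window}) holds.
\end{lemma}

To see why (\ref{e:window}) suffices, raise $\lambda$ from zero until no true coefficient is overestimated. Up to and including that point, some superfluous predictor is still in the model and adds to the loss. Beyond it, further shrinkage moves the estimates of the true coefficients away from their targets. So every $\lambda$ loses to some fit that uses only the true predictors.

For $p_0=1$, the criterion is the one that FHS reach at the end of their Lemmas A.1--A.4. The role of $M$, and the observation that a wrong sign of $z_1$ rules out deterioration, are also theirs. What we add is the direct comparison just described, which works for all $p_0$ at once.

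The next theorem gives the exact formula of FHS, followed by an extension.

\begin{theorem}\label{T:exact}
If $p_0=1$ and $1<p\le n$, then
\begin{equation}\label{e:exact}
\Pr(R>1)=\Phi\Big(\frac{|\beta_1|}{\sigma}\Big)-\frac1{2p},
\end{equation}
with $\Phi$ the standard normal distribution function. For any $1\le p_0<p\le n$,
\begin{equation}\label{e:general}
\Pr(R>1)\ \ge\ \prod_{j\le p_0}\Phi\Big(\frac{|\beta_j|}{\sigma}\Big)-\frac{p_0}{2(p-p_0+1)} .
\end{equation}
\end{theorem}

The term $1/(2p)$ is the chance that $e_1$ is the largest of the $2p$ numbers $\pm e_1,\ldots,\pm e_p$. By (\ref{e:general}), for every fixed $p_0$ the probability of deterioration tends to one as $p$ and $\min_{j\le p_0}|\beta_j|/\sigma$ tend to infinity. FHS proved this for $p_0=1$ and supported it for $p_0=2$ by a case analysis followed by simulation.

The last theorem concerns the size of the deterioration. As in FHS, the reason is that the denominator of $R$ can vanish when the numerator does not.

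\begin{theorem}\label{T:mean}
If $p_0=1$ and $1<p\le n$, then $\mathrm E(R)=\infty$.
\end{theorem}

\textbf{Example.} Suppose that there are six true predictors, each with $|\beta_j|\ge3\sigma$. By (\ref{e:general}), the probability of deterioration exceeds $0.960$ when $p=100$ and $0.988$ when $p=1000$.

\section{Discussion}\label{S:disc}

The proof separates the contribution of the estimator from that of the noise. Lemma~\ref{l:window} involves no probability, and the rest uses only the signs and ranks of the errors, apart from the identity $\Pr(z_j>0)=\Phi(\beta_j/\sigma)$. Hence all three theorems remain true if $e_1,\ldots,e_p$ are independent with any common continuous distribution function $F$ that is symmetric about zero, with $F(|\beta_j|)$ in place of $\Phi(|\beta_j|/\sigma)$.

For $p_0>1$ we use (\ref{e:window}) only as a sufficient condition, and we do not claim that (\ref{e:general}) is sharp. Like the original argument, ours relies on orthonormality through (\ref{e:loss}). With correlated columns, adding predictors can change the estimates of the true coefficients even when $\lambda$ is held fixed.

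\appendix
\section{Technical Results}\label{S:tech}

We begin with the deterministic step.

\begin{proof}[Proof of Lemma~\ref{l:window}]
Assume (\ref{e:window}) and set
\[
t=\max_{j\le p_0}(z_j-\beta_j)_+ .
\]
Then $t<M$. Also $t<\max_{j\le p_0}z_j$, because $z_j$ and $\beta_j$ are positive for $j\le p_0$.

If $\lambda\le t$, then $\lambda<M$, and (\ref{e:loss}) gives $L_p(\lambda)>L_{p_0}(\lambda)$. If $\lambda>t$, then
\[
\hat\beta_{\lambda j}=(z_j-\lambda)_+\ \le\ (z_j-t)_+=\hat\beta_{tj}\ \le\ \beta_j
\qquad(j\le p_0),
\]
and the first inequality is strict for the largest of these $z_j$. Hence $L_p(\lambda)\ge L_{p_0}(\lambda)>L_{p_0}(t)$. In both cases $L_p(\lambda)>L_{p_0}^*$. Since $L_p$ attains its minimum, $L_p^*>L_{p_0}^*$.

Now let $p_0=1$ and suppose that (\ref{e:window}) fails. If $z_1\le0$, then $\hat\beta_{\lambda1}\le0$ for every $\lambda$, so $L_1^*\ge\beta_1^2/n$, which is the value of $L_p(\lambda)$ for large $\lambda$. If $z_1\ge\beta_1+M$, then $L_p(z_1-\beta_1)=0$. In both cases $L_p^*\le L_1^*$.
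\end{proof}

The remaining proofs use the symmetry of the errors. Their signs are independent fair coin tosses, independent of their absolute values. Moreover, among any $k$ specified errors, each is the largest in absolute value with probability $1/k$, ties having probability zero.

\begin{proof}[Proof of Theorem~\ref{T:positive}]
Let $B$ be the event that $0<e_j<M$ for every $j\le p_0$. It says that $e_1,\ldots,e_{p_0}$ are positive and that none of them is the largest of the $p$ errors in absolute value. Thus $\Pr(B)=2^{-p_0}(1-p_0/p)$. On $B$ condition (\ref{e:window}) holds, so $R>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
Fix $j\le p_0$. The event $z_j\ge\beta_j+M$ says that $e_j$ is positive and is the largest in absolute value among $e_j,e_{p_0+1},\ldots,e_p$. Therefore
\[
\Pr(z_j\ge\beta_j+M)=\frac1{2(p-p_0+1)},
\qquad\text{while}\qquad
\Pr(z_j>0)=\Phi\Big(\frac{\beta_j}{\sigma}\Big).
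\]
For $p_0=1$, Lemma~\ref{l:window} gives $\Pr(R>1)=\Pr(z_1>0)-\Pr(z_1\ge\beta_1+M)$, which is (\ref{e:exact}). In general, the lemma, independence and the union bound give
\[
\Pr(R>1)\ \ge\ \prod_{j\le p_0}\Pr(z_j>0)-\sum_{j\le p_0}\Pr(z_j\ge\beta_j+M),
\]
which is (\ref{e:general}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mean}]
On the event $B$ above, the choice $\lambda=e_1$ gives $\hat\beta_{\lambda1}=\beta_1$, so $L_1^*=0$, whereas $L_p^*>0$ by Lemma~\ref{l:window}. The non-negative variable $R$ is therefore infinite with probability at least $\Pr(B)=(p-1)/(2p)>0$.
\end{proof}

\end{document}
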